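\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast nonlinear embeddings preserve the kernel spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning with random features relies on a spectral approximation of the kernel. At regularization $\lambda$, a dense Gaussian matrix gives one with about $1/\lambda$ features, whereas the entrywise bounds available for structured matrices call for $1/\lambda^2$. We close this gap for all bounded nonlinearities and a general class of structured matrices. Let $A$ be any jointly Gaussian $m\times n$ matrix whose rows and columns are standard Gaussian vectors, applied after a randomized Hadamard transform. For every bounded measurable $f$ and every data distribution, the features $f(Ax)$ approximate the kernel spectrally once $m\ge(\rho+1/\lambda)\,\mathrm{polylog}(mn)$. Here $\rho\le n$ measures how often a Gaussian variable is reused. The class contains Toeplitz, Hankel and stacked circulant matrices, and the size of the dataset plays no role. As a consequence, randomly selected rows of one Toeplitz matrix need as few features as the standard bound for a dense matrix, in time and space $\tilde O(n+1/\lambda)$. This applies to the angular, Gaussian and (up to logarithms) arc-cosine kernels. The main tool is a matrix concentration inequality for arbitrary nonlinear functions of dependent Gaussian rows.
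\end{abstract}

\section{Introduction}

A random feature map sends $x\in\R^n$ to $m^{-1/2}f(Ax)$, where $A$ is an $m\times n$ Gaussian matrix and $f$ acts on each coordinate \cite{RR07}. Inner products of the features estimate a kernel. To avoid the cost $mn$, one replaces $A$ by a structured matrix that reuses a small number of Gaussian variables. Fastfood \cite{LSS} does this for radial kernels. Choromanski and Fagan \cite{CF} studied a general scheme, the $\cP$-model (see also \cite{CS}), with the aim of identifying the structured matrices that work for general nonlinearities, including discontinuous ones.

The guarantees in this line of work concern values of the kernel. In \cite{CF} each value is shown to concentrate, at a rate controlled by graphs that record correlations between rows. Later work treats other structured products \cite{Boj} and approximations that are uniform in the input \cite{CN}. Recently Mahabadi, Silwal and Wagner \cite{MSW} proved nearly subgaussian concentration for the Fastfood estimate of a radial kernel.

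Entrywise accuracy does not explain why random features are useful for learning. Ridge regression with parameter $\lambda$ depends on the operator $T+\lambda I$, where $T$ is the normalized kernel matrix. With independent rows, the matrix Bernstein inequality shows that $\tilde O(1/\lambda)$ features approximate this operator within a constant factor \cite{Avron,Bach,RuRo}. Hence $\tilde O(\sqrt N)$ features suffice to learn from $N$ examples at the usual rate. An entrywise error of order $m^{-1/2}$ gives the same conclusion only for $m\gtrsim1/\lambda^2$. At $\lambda=N^{-1/2}$ this means $N$ features, and nothing is gained. Treating each $n\times n$ structured block as one independent sample requires $m\gtrsim n/\lambda$, which cancels the speed-up.

We prove that neither loss is necessary. Call a jointly Gaussian matrix \emph{doubly Gaussian} if each of its rows and columns is a standard Gaussian vector. Our main result concerns the algorithm of \cite{CF}, run with any such matrix and any bounded measurable $f$. It gives a spectral approximation, for any fixed data distribution, as soon as
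\[
m\ \ge\ (\rho+1/\lambda)\cdot\mathrm{polylog}(mn).
\]
The \emph{load} $\rho$ never exceeds $n$. It becomes negligible when the matrix consists of polylogarithmically many independent blocks. We assume nothing about the coherence graphs of the model, the smoothness of $f$ or the radius of the data. We know of no earlier spectral guarantee of this strength for general nonlinearities or for a general class of structured matrices.

Fast spectral approximations of particular kernels are known from sketching their polynomial expansions \cite{Ahle,Zan}. These are different algorithms, whose cost depends on the degree of the expansion. General matrix concentration inequalities for functions of Gaussian vectors require bounds on gradients \cite{HT} or on the degree \cite{BLNH}, and so do not apply to $f=\mathrm{sign}$.

Our proof regards the random error matrix as a multiplication operator on functions of the Gaussian seed. Between two Hermite polynomials of the \emph{same} degree, an entry of the error acts as if it had size $1/m$, although its true size is $m^{-1/2}$. Positivity of the kernel then controls all polynomials of low degree, by the pinching inequality of quantum information theory \cite{Hay}. This proves the theorem when a little independent noise is added to the rows. We remove the noise by extrapolating a moment, in the spirit of the polynomial method of \cite{CGTH}. The near-orthogonality that this last step needs is the property on which the analysis in \cite{CF} is built.

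The rest of the paper is arranged in three parts:
\begin{itemize}
\item Section 2 defines the problem, the matrices and the algorithm,
\item Section 3 states the results and proves the basic lemma, and Section 4 lists what remains open,
\item the Appendix contains all remaining proofs.
\end{itemize}
Throughout, $C,c>0$ are absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector.

\section{Structured mechanism for spectral approximation}

\subsection{Problem formulation}

Let $f:\R\to\R^d$ be measurable and let $r$ be a standard Gaussian vector in $\R^n$. The kernel of $f$, and its estimate from rows $a^1,\dots,a^m$, are
\[
\Lambda_f(x,y)=\E\ip{f(\ip rx)}{f(\ip ry)},\qquad
\hat\Lambda_f(x,y)=\frac1m\sum_{i=1}^m\ip{f(\ip{a^i}x)}{f(\ip{a^i}y)}.
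\]
Fix a probability distribution $\nu$ on $\R^n$. Let $T$ and $\hat T$ be the integral operators on $L^2(\nu)$ with these kernels. If $\nu$ is uniform on $N$ points with kernel matrix $K$, then $T=K/N$.

\begin{definition}[Spectral approximation]
We call $\hat T$ an \emph{$(\epsilon,\lambda)$-approximation} of $T$ if
\[
-\epsilon(T+\lambda I)\preceq\hat T-T\preceq\epsilon(T+\lambda I).
\]
\end{definition}

The main examples are the following.

\medskip\noindent\textbf{1. Angular similarity.}
For $f=\mathrm{sign}$ the kernel is $1-2\theta/\pi$, where $\theta$ is the angle between $x$ and $y$.

\medskip\noindent\textbf{2. Gaussian kernel.}
For $f=(\cos,\sin)$ the kernel is $e^{-|x-y|^2/2}$.

\medskip\noindent\textbf{3. Arc-cosine kernels.}
These come from $f(z)=z^b\mathbf 1_{z\ge0}$ \cite{ChoSaul}. The case $b=1$ is the rectifier.

\subsection{Structured linear projections}

A $\cP$-model \cite{CF} is a sequence of matrices $P_1,\dots,P_m\in\R^{t\times n}$. From a standard Gaussian vector $g\in\R^t$ it produces the matrix $A$ whose $i$th row is $P_i^\top g$. The number $t$ is the \emph{budget of randomness}. The $j$th column of $A$ is $Q_j^\top g$, where $Q_j=[P_1e_j,\dots,P_me_j]$.

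\begin{definition}[Doubly Gaussian model]
A $\cP$-model is \emph{doubly Gaussian} if $P_i^\top P_i=I_n$ and $Q_j^\top Q_j=I_m$ for all $i,j$.
\end{definition}

In the language of \cite{CF}, such a model is normalized, satisfies the orthogonality condition and has unicoherence zero.

\begin{definition}[Load]
The \emph{load} of a $\cP$-model is $\rho=\|\sum_iP_iP_i^\top\|$.
\end{definition}

We have $\sum_iP_iP_i^\top=\sum_jQ_jQ_j^\top$. In a doubly Gaussian model all these summands are projections, so $1\le\rho\le\min(m,n)$. Suppose that every entry of $A$ is, up to sign, a coordinate of $g$. The model is then doubly Gaussian exactly when no coordinate repeats within a row or a column, and $\rho$ is the largest number of occurrences of a coordinate.

\medskip\noindent\textbf{1. Dense matrices.}
Here $t=mn$ and $\rho=1$.

\medskip\noindent\textbf{2. Toeplitz and Hankel matrices.}
Here $t=m+n-1$ and $\rho=\min(m,n)$.

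\medskip\noindent\textbf{3. Stacked circulant matrices.}
Take $m/B\le n$ rows from each of $B$ independent circulant or skew-circulant matrices. Then $t=Bn$ and $\rho=m/B$.

\medskip\noindent\textbf{4. Fastfood blocks.}
The same values hold for blocks $\sqrt n\,H\,\mathrm{diag}(g)\,\Pi H$, where $H$ is a normalized Hadamard matrix and $\Pi$ is a permutation matrix.

\medskip
All four families are doubly Gaussian.

\subsection{The algorithm}

The first two steps are those of \cite{CF}. The third is optional.

\medskip\noindent\textbf{Step 1:}
Replace $x$ by $D_1HD_0x$, where $D_0,D_1$ are diagonal matrices of independent uniform signs.

\medskip\noindent\textbf{Step 2:}
Multiply by $A$, apply $f$ to each coordinate and divide by $\sqrt m$. The effective rows are $a^i=(P_iD_1HD_0)^\top g$.

\medskip\noindent\textbf{Step 3:}
Keep $m_0$ of the $m$ features, and rescale them by $\sqrt{m/m_0}$. The indices are drawn once, independently and uniformly.

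\begin{remark}
Each effective row is a standard Gaussian vector, so $\E\hat T=T$. For families 2--4 an input is embedded with $O(t\log t)$ operations and at most $m$ evaluations of $f$, in space $O(t)$. Inputs may be padded with zeros to make $n$ a large enough power of two.
\end{remark}

\section{Theoretical results}

We begin with the observation behind all the results. Let $J_k$ be the orthogonal projection onto the $k$th Hermite chaos of $g$. For a subspace $U\subseteq\R^t$, let $\Pi_U$ be the projection onto $U$, and let $\E_U$ integrate out $\Pi_Ug$. We use three standard facts \cite{Jan}. The operator $\E_U$ is an orthogonal projection that commutes with $J_k$, and
\begin{equation}\label{eq:poincare}
\|\psi-\E_U\psi\|_2^2\le\E|\Pi_U\nabla\psi|^2,\qquad
\E|\nabla\psi|^2=\sum_kk\|J_k\psi\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:same}
Let $\psi,\psi'$ lie in the same Hermite chaos. Let $G$ be a bounded function of $\Pi_Ug$ with mean zero. Then
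\[
|\E[\psi G\psi']|\le\|G\|_\infty\,\|\psi-\E_U\psi\|_2\,\|\psi'-\E_U\psi'\|_2 .
\]
\end{lemma}

\begin{proof}
Let $k$ be the common degree. Write $\psi=\sum_{j=0}^k\psi_j$, where $\psi_j$ has Hermite degree $j$ in the coordinates of $U$ and $k-j$ in those of $U^\perp$. Then $\psi_0=\E_U\psi$. Decompose $\psi'$ in the same way. Integration over $U^\perp$ gives $\E[\psi_jG\psi'_{j'}]=0$ for $j\ne j'$. The term $j=j'=0$ vanishes because $\E G=0$. Thus $\E[\psi G\psi']=\E[(\psi-\psi_0)G(\psi'-\psi'_0)]$, and Cauchy--Schwarz applies.
\end{proof}

Both factors on the right are small for most of the subspaces $U$ that we will meet. To make this precise, fix a dataset $x_1,\dots,x_N\in\R^n$, with repetitions allowed, and let $V_{uv}=\mathrm{span}(x_u,x_v)$.

\begin{definition}[Local kernel function]
A measurable map $F:\R^n\to\R^{N\times N}$ is a \emph{local kernel function} if $F(a)\succeq0$ and $|F_{uv}(a)|\le1$ for all $a$, and $F_{uv}(a)$ depends only on the projection of $a$ onto $V_{uv}$.
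\end{definition}

The basic example is $F_{uv}(a)=\ip{f(\ip a{x_u})}{f(\ip a{x_v})}$ with $|f|\le1$.

\begin{definition}[Local load and overlap]
The \emph{local load} of a $\cP$-model on the dataset is
\[
L=\max\Big\{1,\ \max_{u,v}\Big\|\sum_iP_i\Pi_{V_{uv}}P_i^\top\Big\|\Big\}.
\]
The \emph{overlap} $\kappa_k$ is the largest value of $|\ip{P_iw}{P_jw'}|$ over $i\ne j$ and unit vectors $w,w'$, each lying in the span of at most $k$ datapoints.
\end{definition}

The local load is the quantity that governs scalar concentration through the Gaussian Brascamp--Lieb inequality \cite{CDP}. Our general theorem shows that, together with $\rho$, it also governs matrix concentration.

\begin{theorem}\label{thm:general}
Consider a $\cP$-model with $P_i^\top P_i=I_n$ for all $i$, and a local kernel function $F$. Put
\[
K=\E F(r),\qquad \hat K=\frac1m\sum_{i=1}^mF(P_i^\top g).
\]
Let $\lambda\ge1/m$ and $0<\delta<1$. Let $q\ge\log_2(4mN/\delta)$ be an integer, and assume that $\kappa_{4q}\le1/(8q)$. Then, with probability at least $1-\delta$, the matrix $\hat K/N$ is an $(\epsilon,\lambda)$-approximation of $K/N$ with
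\[
\epsilon=C\big(q^5\sqrt\alpha+q^{10}\alpha\big),\qquad \alpha=\frac{\rho+L/\lambda}{m}.
\]
\end{theorem}

For every doubly Gaussian model, Step 1 makes the local load polylogarithmic and the overlap small. A sampling argument then removes the dependence on $N$. This gives our main result.

\begin{theorem}\label{thm:main}
Let $0<\epsilon,\lambda,\delta<1$ and $\ell=\log(2mn/\delta)$. Consider a doubly Gaussian $\cP$-model with load $\rho$ such that
\[
n\ge C\ell^{10},\qquad m\ge C\epsilon^{-2}\ell^{13}\,(\rho+1/\lambda).
\]
Fix any measurable $f$ with $|f|\le1$ and any distribution $\nu$ on $\R^n$. With probability at least $1-\delta$, Steps 1 and 2 produce an $(\epsilon,\lambda)$-approximation of $T$.
\end{theorem}

For a Toeplitz or Hankel matrix the requirement is $m=\tilde O(\epsilon^{-2}(n+1/\lambda))$. For a stack of $B\ge2C\epsilon^{-2}\ell^{13}$ circulant or Fastfood blocks it is $m=\tilde O(\epsilon^{-2}/\lambda)$.

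The term $1/\lambda$ is needed for any choice of rows. Take the Gaussian kernel and $N=\lfloor1/(2\lambda)\rfloor$ points very far apart. Then $T$ is close to $I/N$, so a $(1/2,\lambda)$-approximation has rank $N$. This forces $2m\ge N$.

Step 3 moves the extra logarithms from the number of features into the running time.

\begin{theorem}\label{thm:sub}
Under the assumptions of Theorem \ref{thm:main}, with a larger constant $C$, the conclusion remains true after Step 3 whenever
\[
m_0\ge C\epsilon^{-2}\lambda^{-1}\log\frac{2}{\epsilon\lambda\delta}.
\]
With a Toeplitz matrix, this embedding uses time, space and budget $\tilde O(\epsilon^{-2}(n+1/\lambda))$.
\end{theorem}

This is the number of features that the matrix Bernstein inequality gives for independent Gaussian rows. The next theorem covers the rectifier and the other arc-cosine kernels.

\begin{theorem}\label{thm:unbounded}
Let $|f(z)|\le(1+|z|)^b$ and let $\nu$ be supported on the unit ball. Theorem \ref{thm:main} remains true with $1/\lambda$ replaced by $\ell^b/\lambda$ in the condition on $m$, and with $C$ depending on $b$.
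\end{theorem}

Finally we record the consequence for learning, by the argument of \cite{Avron}. Let $\nu$ be uniform on $N$ points. We observe labels $y=y^*+\xi$, where the noise $\xi$ is independent of the embedding, has mean zero and has covariance at most $\sigma^2I$. Ridge regression on the features returns $\hat y=\hat T(\hat T+\lambda I)^{-1}y$.

\begin{theorem}\label{thm:krr}
Let $\mathcal E$ be the event that $\hat T$ is an $(\epsilon,\lambda)$-approximation of $T$, where $\epsilon<1$. Then
\[
\E\big[\mathbf 1_{\mathcal E}\,\|\hat y-y^*\|_{L^2(\nu)}^2\big]\le
\frac{\lambda}{1-\epsilon}\ip{y^*}{(T+\lambda I)^{-1}y^*}_{L^2(\nu)}+\frac{\sigma^2}{N}\tr\big(T(T+\lambda I)^{-1}\big).
\]
\end{theorem}

With $\epsilon=0$, the right side is the standard risk bound for exact kernel ridge regression. Suppose that $|f|\le1$, that $\sigma=O(1)$ and that $y^*$ has norm at most one in the reproducing kernel Hilbert space. The choice $\lambda=N^{-1/2}$ then gives risk $O(N^{-1/2})$. By Theorem \ref{thm:sub}, this risk is attained with $O(\sqrt N\log N)$ structured features, computed in time $\tilde O(n+\sqrt N)$ per point. A dense matrix needs time of order $n\sqrt N\log N$ for the same number of features.

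\section{Conclusions}

After Hadamard preprocessing, any way of recycling Gaussian variables that keeps rows and columns standard Gaussian preserves the regularized kernel spectrum, provided that its load is a small fraction of the number of rows. This holds for every bounded nonlinearity, and a budget of $\tilde O(n+1/\lambda)$ is enough.

Three limitations remain. First, the powers of the logarithm are large, and we have not optimized them. Second, a single circulant block has $\rho=m$. In that case Theorem \ref{thm:general} bounds $\hat K$ only from above, within a polylogarithmic factor, and we do not know whether the term $\rho$ can be dropped. Third, our bounds involve the worst-case quantity $1/\lambda$. On some datasets independent rows achieve a smaller, data-dependent count, and our method does not reach it.

\begin{thebibliography}{99}\small
\bibitem{Ahle} T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff, A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
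\bibitem{AC} N.~Ailon, B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. SIAM J. Comput. 39, 2009.
\bibitem{Avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
\bibitem{Bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR 18, 2017.
\bibitem{BLNH} A.~Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, R.~van Handel. Matrix chaos inequalities and chaos of combinatorial type. STOC, 2025.
\bibitem{Boj} M.~Bojarski et al. Structured adaptive and random spinners for fast machine learning computations. AISTATS, 2017.
\bibitem{CGTH} C.-F.~Chen, J.~Garza-Vargas, J.~Tropp, R.~van Handel. A new approach to strong convergence. arXiv:2405.16026.
\bibitem{CDP} W.-K.~Chen, N.~Dafnis, G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. Adv. Math. 280, 2015.
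\bibitem{CN} Y.~Cherapanamjeri, J.~Nelson. Uniform approximations for randomized Hadamard transforms with applications. STOC, 2022.
\bibitem{ChoSaul} Y.~Cho, L.~Saul. Kernel methods for deep learning. NIPS, 2009.
\bibitem{CF} K.~Choromanski, F.~Fagan. Fast nonlinear embeddings via structured matrices. arXiv:1604.07356.
\bibitem{CS} K.~Choromanski, V.~Sindhwani. Recycling randomness with structure for sublinear time kernel expansions. ICML, 2016.
\bibitem{Hay} M.~Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. J. Phys. A 35, 2002.
\bibitem{HT} D.~Huang, J.~Tropp. From Poincar\'e inequalities to nonlinear matrix concentration. Bernoulli 27, 2021.
\bibitem{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LSS} Q.~Le, T.~Sarl\'os, A.~Smola. Fastfood: approximating kernel expansions in loglinear time. ICML, 2013.
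\bibitem{MSW} S.~Mahabadi, S.~Silwal, T.~Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.
\bibitem{RR07} A.~Rahimi, B.~Recht. Random features for large-scale kernel machines. NIPS, 2007.
\bibitem{Riv} T.~Rivlin. \emph{Chebyshev Polynomials}. Wiley, 2nd edition, 1990.
\bibitem{RV} M.~Rudelson, R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18, 2013.
\bibitem{RuRo} A.~Rudi, L.~Rosasco. Generalization properties of learning with random features. NIPS, 2017.
\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem{Zan} A.~Zandieh, I.~Han, H.~Avron, N.~Shoham, C.~Kim, J.~Shin. Scaling neural tangent kernels via sketching and random features. NeurIPS, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:general}}

We first recall a standard inequality.

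\begin{lemma}[Matrix Bernstein inequality \cite{Tropp}]\label{lem:bern}
Let $Z_i$ be independent centered symmetric $N\times N$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\E Z_i^2\|\le\sigma^2$. Then
\[
\PP\Big[\Big\|\sum_iZ_i\Big\|\ge y\Big]\le2N\exp\Big(-\frac{y^2}{2\sigma^2+2Ry/3}\Big).
\]
Integrating the tail gives $(\E\|\sum_iZ_i\|^p)^{1/p}\le C(\sigma\sqrt p+Rp)$ for $p\ge\log_2(2N)$.
\end{lemma}

Write $a^i=P_i^\top g$ and define
\[
W=\big(m(K+N\lambda I)\big)^{-1/2},\qquad X(g)=W\sum_i\big(F(a^i)-K\big)W .
\]
We must bound $\|X\|$. We use the parameters
\[
p=2q,\qquad \tau=q^{-2},\qquad D=6q^5,\qquad R=\frac1{m\lambda},\qquad \beta=3\big(D\sqrt\alpha+D^2\alpha\big).
\]
Since $\|F(a)\|\le\tr F(a)\le N$ and $\rho,L\ge1$, we have
\begin{equation}\label{eq:crude}
0\preceq WF(a)W\preceq RI,\quad R\le\min(1,\alpha),\quad \|X\|\le m,\quad\|W^2\|\le\frac1N,\quad\beta\ge\frac1m .
\end{equation}
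Also $4mN\le2^q$. Put $J_{\le D}=\sum_{k\le D}J_k$ and $J_{>D}=I-J_{\le D}$. These act on $\R^N$-valued functions of $g$ coordinatewise, and $X$ acts on such functions by multiplication.

The first step bounds $X$ on polynomials of low degree.

\begin{lemma}\label{lem:form}
$\|J_{\le D}XJ_{\le D}\|\le\beta$.
\end{lemma}

\begin{proof}
Write $\|\psi\|_K^2=\E\,\psi^\top K\psi$. The operator is self-adjoint. So it suffices to prove
\begin{equation}\label{eq:goal}
\Big|\sum_i\E\,\psi^\top F(a^i)\psi-m\|\psi\|_K^2\Big|\le\beta
\end{equation}
for every $\R^N$-valued polynomial $\psi$ of degree at most $D$ with $m(\|\psi\|_K^2+N\lambda\|\psi\|_2^2)=1$.

Let $\E_i$ integrate out the component of $g$ in the range of $P_i$, and put $\psi^i=\psi-\E_i\psi$. The projection onto that range is $P_iP_i^\top$. Applying \eqref{eq:poincare} to the coordinates of $K^{1/2}\psi$ gives
\begin{equation}\label{eq:global}
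\sum_i\|\psi^i\|_K^2\le\rho D\|\psi\|_K^2\le D\alpha .
\end{equation}
The vector $\E_i\psi$ is independent of $a^i$. Hence
\begin{equation}\label{eq:mainterm}
\sum_i\E\,(\E_i\psi)^\top F(a^i)(\E_i\psi)=\sum_i\|\E_i\psi\|_K^2=m\|\psi\|_K^2-\sum_i\|\psi^i\|_K^2\le1 .
\end{equation}

Next we bound the contribution of the $\psi^i$. Fix $1\le k\le D$ and put $\xi=J_k\psi$, so that $J_k\psi^i=\xi-\E_i\xi$. The function $F_{uv}(a^i)-K_{uv}$ is centered and bounded by $2$. It depends only on the projection of $g$ onto $U=U(i,u,v)=P_iV_{uv}$. As $U$ lies in the range of $P_i$, we have $(I-\E_U)(I-\E_i)=I-\E_U$. Moreover $\Pi_U=P_i\Pi_{V_{uv}}P_i^\top$, so \eqref{eq:poincare} gives
\[
\sum_i\|\xi_u-\E_{U(i,u,v)}\xi_u\|_2^2\le Lk\|\xi_u\|_2^2,\]
and likewise for $\xi_v$. By Lemma \ref{lem:same} and Cauchy--Schwarz in $i$,
\[
\sum_i\E\,(J_k\psi^i)^\top\big(F(a^i)-K\big)(J_k\psi^i)
\le2Lk\sum_{u,v}\|\xi_u\|_2\|\xi_v\|_2\le2LDN\|J_k\psi\|_2^2 .
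\]
We have $\psi^i=\sum_{k=1}^DJ_k\psi^i$ and $F\succeq0$. Therefore, pointwise,
\[
(\psi^i)^\top F(a^i)\psi^i\le D\sum_{k=1}^D(J_k\psi^i)^\top F(a^i)(J_k\psi^i).
\]
Combining the last two displays with \eqref{eq:global}, we get
\begin{equation}\label{eq:small}
\sum_i\E\,(\psi^i)^\top F(a^i)\psi^i\le D^2\big(\rho\|\psi\|_K^2+2LN\|\psi\|_2^2\big)\le2D^2\alpha .
\end{equation}

Now substitute $\psi=\E_i\psi+\psi^i$ in the $i$th term of \eqref{eq:goal}. By Cauchy--Schwarz for the positive forms in \eqref{eq:mainterm} and \eqref{eq:small}, the cross terms total at most $2\sqrt{2D^2\alpha}$ in absolute value. So the left side of \eqref{eq:goal} is at most $D\alpha+3D\sqrt\alpha+2D^2\alpha\le\beta$.
\end{proof}

The matrix $X$ need not be close to a polynomial of low degree. A slightly smoothed version of it is, and so are the powers of that version. For an independent copy $g'$ of $g$, define
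\[
\mathcal U_s\phi(g)=\E_{g'}\,\phi(\sqrt s\,g+\sqrt{1-s}\,g').
\]

\begin{lemma}\label{lem:tail}
Let $0\le s\le1-\tau$. Let $h$ be a product of at most $q$ functions $h_j=\mathcal U_s\phi_j$ with $|\phi_j|\le1$. Then $\|J_{>D}h\|_2\le2^{-3q^2}$.
\end{lemma}

\begin{proof}
We may assume $s>0$ and, by adding constant factors $1$, that there are exactly $q$ factors. Derivative tensors carry the Euclidean norm.

Fix $g$. The $k$th Hermite coefficient tensor of $g'\mapsto\phi_j(\sqrt s\,g+\sqrt{1-s}\,g')$ equals $((1-s)/s)^{k/2}\nabla^kh_j(g)$. Since $(1-s)/s\ge\tau$, Parseval's identity gives
\[
\sum_{k\ge0}\frac{\tau^k}{k!}|\nabla^kh_j(g)|^2\le1 .
\]
The Leibniz rule writes $\nabla^kh$ as a sum of $q^k$ tensors. By Cauchy--Schwarz,
\[
\frac{|\nabla^kh|^2}{k!}\le q^k\sum_{k_1+\dots+k_q=k}\ \prod_{j=1}^q\frac{|\nabla^{k_j}h_j|^2}{k_j!}.
\]
Hence $\sum_k(\tau/q)^k|\nabla^kh|^2/k!\le1$ at every point. Take expectations and use the identity $\E|\nabla^kh|^2/k!=\sum_l\binom lk\|J_lh\|_2^2$. This yields
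\[
\sum_{l\ge0}(1+q^{-3})^l\|J_lh\|_2^2\le1 .
\]
Finally, $(1+q^{-3})^D\ge2^{D/q^3}=2^{6q^2}$.
\end{proof}

We now add noise to the rows. Let $b^1,\dots,b^m$ be independent standard Gaussian vectors in $\R^n$, independent of $g$. For $0\le s\le1$ put
\[
a_s^i=\sqrt s\,a^i+\sqrt{1-s}\,b^i,\qquad
X_s=W\sum_i\big(F(a_s^i)-K\big)W,\qquad \varphi(s)=\E\tr X_s^p .
\]
Note that $X_1=X$.

\begin{lemma}\label{lem:noisy}
For $0\le s\le1-\tau$ we have $0\le\varphi(s)\le(C\beta)^p$.
\end{lemma}

\begin{proof}
Let $\bar X=\E[X_s\mid g]$. Since $P_i^\top g'$ has the law of $b^i$, we have $\bar X=\mathcal U_sX$ entrywise. Also $\bar X$ is the error matrix of the function $a\mapsto\E F(\sqrt s\,a+\sqrt{1-s}\,r)$. This is a local kernel function with mean $K$, so Lemma \ref{lem:form} applies to $\bar X$.

Fix $u$ and put $\psi_j=\bar X^je_u$ for $0\le j\le q$. For $j\ge1$, each of the $N$ coordinates of $\psi_j$ is a sum of $N^{j-1}$ products of $j$ entries of $\bar X$. The entries of $X$ are bounded by $m$. Lemma \ref{lem:tail} therefore gives
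\[
\|J_{>D}\psi_j\|_2\le(mN)^q\,2^{-3q^2}\le2^{-2q^2}.
\]
It follows that
\begin{align*}
\|\psi_j\|_2&\le\|J_{\le D}\bar XJ_{\le D}\psi_{j-1}\|_2+m\|J_{>D}\psi_{j-1}\|_2+\|J_{>D}\psi_j\|_2\\
&\le\beta\|\psi_{j-1}\|_2+m^{-q}.
\end{align*}
By \eqref{eq:crude} we have $m^{-q}\le\beta^j$, so induction gives $\|\psi_j\|_2\le(j+1)\beta^j$. Summing over $u$,
\begin{equation}\label{eq:barX}
\E\|\bar X\|^p\le\E\tr\bar X^{2q}\le N(q+1)^2\beta^{2q}\le(3\beta)^p .
\end{equation}

Given $g$, the matrices $Y_i=WF(a_s^i)W$ are independent and satisfy $0\preceq Y_i\preceq RI$. We have $X_s-\bar X=\sum_i(Y_i-\E[Y_i\mid g])$, and the conditional variance parameter is at most
\[
R\,\Big\|\sum_i\E[Y_i\mid g]\Big\|\le R(1+\|\bar X\|).
\]
Lemma \ref{lem:bern} and \eqref{eq:barX} give
\[
\big(\E\|X_s-\bar X\|^p\big)^{1/p}\le C\big(\sqrt{pR(1+3\beta)}+pR\big)\le C\beta,
\]
because $pR\le2q\alpha\le\min(\beta,\beta^2)$. Thus $\varphi(s)\le N(C\beta)^p$, and $N\le2^p$ is absorbed into the constant. The lower bound holds because $p$ is even.
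\end{proof}

The overlap is used only in the next lemma.

\begin{lemma}\label{lem:analytic}
The function $\varphi$ extends holomorphically to a neighborhood of the disk $|s|\le2$, and $|\varphi(s)|\le2^{qp}$ on this disk.
\end{lemma}

\begin{proof}
Expand the trace, with $u_{p+1}=u_1$:
\[
\varphi(s)=\sum_{i_1,\dots,i_p}\ \sum_{u_1,v_1,\dots,u_p,v_p}\ \prod_{j=1}^p(W^2)_{v_ju_{j+1}}\ \cdot\ \E\prod_{j=1}^p\big(F(a_s^{i_j})-K\big)_{u_jv_j}.
\]
Fix one term. For each row index $i$ that occurs in it, let $V^i$ be the sum of the spaces $V_{u_jv_j}$ with $i_j=i$. Collect the coordinates of the projections of $a_s^i$ onto $V^i$, in orthonormal bases, into one vector $z$. Its dimension is at most $2p$. The product under the expectation is a function of $z$ that does not depend on $s$ and is bounded by $2^p$.

The vector $z$ is Gaussian with covariance $I+s\Delta$. The matrix $\Delta$ has at most $p$ block rows. Its diagonal blocks vanish, and its other blocks have norm at most $\kappa_{2p}$. Hence $\|\Delta\|\le p\kappa_{4q}\le1/4$. In an eigenbasis of $\Delta$, with eigenvalues $\delta_l$, the density of $z$ is
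\[
\prod_l(2\pi w_l)^{-1/2}\exp\Big(-\frac{z_l^2}{2w_l}\Big),\qquad w_l=1+s\delta_l .
\]
For complex $s$ with $|s|<4$ we have $\operatorname{Re}w_l>0$. Integration of a bounded function against this expression is then holomorphic in $s$.

The $l$th factor has $L^1$ norm $(|w_l|/\operatorname{Re}w_l)^{1/2}$. For $|s|\le2$ we have $|w_l-1|\le1/2$, so $|\arg w_l|\le\pi/6$ and this norm is at most $\sqrt2$. The extended expectation is therefore at most $4^p$ in absolute value. There are $m^pN^{2p}$ terms, each with coefficient at most $N^{-p}$ in absolute value by \eqref{eq:crude}. So $|\varphi(s)|\le(4mN)^p\le2^{qp}$.
\end{proof}

It remains to pass from $s=1-\tau$ to $s=1$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\varphi_0$ be the Taylor polynomial of $\varphi$ at $0$ of degree $k=2qp$. By Lemma \ref{lem:analytic} and Cauchy's estimates, on $[0,1]$ we have
\[
|\varphi-\varphi_0|\le\sum_{j>k}2^{qp-j}=2^{-qp}\le\beta^p .
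\]
Lemma \ref{lem:noisy} then gives $|\varphi_0|\le(C\beta)^p$ on $[0,1-\tau]$.

A real polynomial of degree $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(y+\sqrt{y^2-1})^k$ at any $y\ge1$ \cite{Riv}. Rescaling $[0,1-\tau]$ to $[-1,1]$ sends $1$ to $y=(1+\tau)/(1-\tau)$. Since $\sqrt\tau=1/q\le1/2$, the growth factor is
\[
\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^k\le e^{3k/q}=e^{6p}.
\]
Hence $\E\|X\|^p\le\varphi(1)\le(C\beta)^p$. By Markov's inequality, $\PP[\|X\|>2C\beta]\le2^{-p}\le\delta$. This is the claim.
\end{proof}

\section{Local load and overlap after preprocessing}

Step 1 replaces $P_i$ by $P_iD_1HD_0$. This changes neither $P_i^\top P_i$ nor the load.

\begin{lemma}\label{lem:pre}
Consider a doubly Gaussian model and a dataset of $N$ points. Let $q\ge\log_2(4mnN/\delta)$ be an integer and let $n\ge Cq^{10}$. With probability at least $1-\delta$ over $D_0,D_1$, the model $(P_iD_1HD_0)_i$ satisfies $L\le Cq^3$ and $\kappa_{4q}\le1/(8q)$.
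\end{lemma}

\begin{proof}
Fix an orthonormal basis of each subspace spanned by at most $4q$ datapoints. In total there are at most $4qN^{4q}\le e^{Cq^2}$ basis vectors. We flatten them as in \cite{AC}. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ all their images $w$ under $HD_0$ satisfy
\[
\max_jw_j^2\le\theta:=Cq^2/n .
\]
Fix such a $D_0$, and let $d_1,\dots,d_n$ be the diagonal of $D_1$.

\emph{Local load.} For one such $w$, consider
\[
Y=[P_1D_1w,\dots,P_mD_1w]=\sum_{j=1}^nd_jB_j,\qquad B_j=w_jQ_j .
\]
The inequality for matrix Rademacher series \cite{Tropp} states that
\[
\PP[\|Y\|\ge y]\le(t+m)e^{-y^2/(2\sigma^2)},\qquad
\sigma^2=\max\Big\{\Big\|\sum_jB_j^\top B_j\Big\|,\Big\|\sum_jB_jB_j^\top\Big\|\Big\}.
\]
Here $\sum_jB_j^\top B_j=I$ and $\|\sum_jB_jB_j^\top\|\le\theta\rho\le Cq^2$, since $\rho\le n$. We may assume $t\le mn$, by restricting to the span of the ranges of the $P_i$.

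Take a union bound over the at most $2N^2$ basis vectors of the spaces $V_{uv}$. With probability at least $1-\delta/3$, all of them have $\|Y\|^2\le Cq^3$. Each matrix in the definition of $L$ is a sum of at most two matrices $YY^\top$. So $L\le Cq^3$.

\emph{Overlap.} Let $w,w'$ be images of two basis vectors, let $i\ne j$, and put $O=P_i^\top P_j$. Then
\[
\ip{P_iD_1w}{P_jD_1w'}=\sum_{k,l}d_kd_lM_{kl},\qquad M_{kl}=w_kO_{kl}w'_l .
\]
The diagonal of $M$ vanishes, because $O_{kk}=(Q_k^\top Q_k)_{ij}=0$. Since $\|O\|\le1$, we also have $\|M\|_F^2\le\theta$. By the Hanson--Wright inequality \cite{RV}, for $y\ge1$ the sum exceeds $Cy\|M\|_F$ in absolute value with probability at most $2e^{-y}$.

Take $y=Cq^2$ and a union bound over $i,j,w,w'$. With probability at least $1-\delta/3$, all these inner products are at most $Cq^3/\sqrt n$ in absolute value. Each basis has at most $4q$ elements, so $\kappa_{4q}\le Cq^4/\sqrt n\le1/(8q)$.
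\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:sub}, \ref{thm:unbounded} and \ref{thm:krr}}

The following lemma reduces arbitrary distributions to datasets of polynomial size.

\begin{lemma}\label{lem:sample}
Let $|f|\le1$, let $0<\epsilon,\lambda<1$ and put $N=\lceil(20/(\epsilon\lambda))^4\rceil$. Suppose that on each fixed dataset of $N$ points, a random choice of rows gives an $(\epsilon,\lambda/2)$-approximation with probability at least $1-\delta/2$. Then for each fixed $\nu$ it gives an $(\epsilon,\lambda)$-approximation with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix the rows. Let $\Phi(x)$ be the direct sum of the feature vectors of $x$ for $\hat\Lambda_f$ and for $\Lambda_f$. It lies in a separable Hilbert space, and $|\Phi(x)|^2\le2$. For either sign,
\[
\pm(\hat\Lambda_f-\Lambda_f)(x,y)-\epsilon\Lambda_f(x,y)=\ip{\Phi(x)}{M_\pm\Phi(y)},
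\]
where $M_\pm$ is self-adjoint and $\|M_\pm\|\le2$. Let $\Sigma=\int\Phi\otimes\Phi\,d\nu$. The operators $\pm(\hat T-T)-\epsilon T$ and $\Sigma^{1/2}M_\pm\Sigma^{1/2}$ have the same nonzero eigenvalues.

Draw $N$ independent points from $\nu$, and let $\Sigma_N$ be the empirical version of $\Sigma$. Then $\E\|\Sigma_N-\Sigma\|_{HS}^2\le4/N$. So $\|\Sigma_N-\Sigma\|\le3/\sqrt N$ with probability at least $1/2$. For positive operators, $\|\Sigma_N^{1/2}-\Sigma^{1/2}\|\le\|\Sigma_N-\Sigma\|^{1/2}$. On this event, therefore,
\[
\big\|\Sigma_N^{1/2}M_\pm\Sigma_N^{1/2}-\Sigma^{1/2}M_\pm\Sigma^{1/2}\big\|\le4\sqrt6\,N^{-1/4}\le\epsilon\lambda/2 .
\]

If the rows fail for $\nu$, then one of the operators $\Sigma^{1/2}M_\pm\Sigma^{1/2}$ has an eigenvalue above $\epsilon\lambda$. With probability at least $1/2$ its empirical version has an eigenvalue above $\epsilon\lambda/2$, and then the rows fail on the sample. The sample is independent of the rows, so the latter event has total probability at most $\delta/2$.
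\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $N$ as in Lemma \ref{lem:sample} and fix a dataset of this size. The condition on $m$ gives $1/(\epsilon\lambda)\le m$. Hence $q=\lceil\log_2(16mnN/\delta)\rceil$ is at most $C\ell$.

By Lemma \ref{lem:pre}, with probability at least $1-\delta/4$ the preprocessed model has $L\le Cq^3$ and $\kappa_{4q}\le1/(8q)$. Condition on such $D_0,D_1$, and apply Theorem \ref{thm:general} with $\lambda/2$ and $\delta/4$. We have
\[
q^{10}\alpha\le\frac{C\ell^{13}(\rho+1/\lambda)}{m}\le c\epsilon^2,
\]
where $c$ is as small as we wish if the constant in the hypothesis is large. So we obtain an $(\epsilon,\lambda/2)$-approximation with probability at least $1-\delta/2$. Lemma \ref{lem:sample} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Fix a dataset of the same size $N$. With a larger constant, the previous proof shows that Steps 1 and 2 give an $(\epsilon/2,\lambda/2)$-approximation with probability at least $1-\delta/4$. Condition on rows for which this holds.

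Put $W_0=(K+N\lambda I/2)^{-1/2}$. For a uniform index $i$, the matrix $W_0F(a^i)W_0$ lies between $0$ and $(2/\lambda)I$. Its mean $W_0\hat KW_0$ has norm at most $2$. By Lemma \ref{lem:bern}, the average of $m_0$ independent copies is within $\epsilon/2$ of this mean, except with probability $2Ne^{-cm_0\epsilon^2\lambda}\le\delta/4$. Adding the two errors and applying Lemma \ref{lem:sample} proves the first claim. For the second, use $\rho\le n$ and $t=m+n-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
Put $z_0=C_b\sqrt\ell$, $f_0=f\mathbf 1_{|z|\le z_0}$ and $f_1=f-f_0$. Let $T_j,\hat T_j$ be the operators of $f_j$. Apply Theorem \ref{thm:main} to $f_0/(1+z_0)^b$ with regularization $\lambda/(1+z_0)^{2b}$. With probability at least $1-\delta/2$, the operator $\hat T_0$ is an $(\epsilon/2,\lambda)$-approximation of $T_0$.

For $Z\sim\mathcal N(0,1)$ we have
\[
\E\tr\hat T_1=\tr T_1\le\E\big[(1+|Z|)^{2b}\mathbf 1_{|Z|>z_0}\big]\le c\,\delta\epsilon^2\lambda .
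\]
Here $c$ can be made arbitrarily small by increasing $C_b$, since $\epsilon^2\lambda\ge1/m$. So with probability at least $1-\delta/2$, both $T_1$ and $\hat T_1$ have norm at most $2c\epsilon^2\lambda$.

For a unit vector $h\in L^2(\nu)$, the triangle inequality in feature space gives
\[
\big|\ip h{Th}^{1/2}-\ip h{T_0h}^{1/2}\big|\le\|T_1\|^{1/2},
\]
and the same holds with hats. Thus $T+\lambda I$ and $T_0+\lambda I$ agree within a factor $1\pm O(\sqrt c\,\epsilon)$, as do $\hat T+\lambda I$ and $\hat T_0+\lambda I$. For small $c$ the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krr}]
Given the rows, the bias--variance decomposition yields
\[
\E_\xi\|\hat y-y^*\|_{L^2(\nu)}^2\le\lambda\ip{y^*}{(\hat T+\lambda I)^{-1}y^*}_{L^2(\nu)}+\frac{\sigma^2}N\tr\big(\hat T(\hat T+\lambda I)^{-1}\big).
\]
Here we used that $\lambda(\hat T+\lambda I)^{-1}$ and $\hat T(\hat T+\lambda I)^{-1}$ dominate their squares. On $\mathcal E$ we have $(\hat T+\lambda I)^{-1}\preceq(1-\epsilon)^{-1}(T+\lambda I)^{-1}$, which bounds the first term. The second term is a nonnegative concave function of $\hat T$. Since $\E\hat T=T$, Jensen's inequality bounds its expectation.
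\end{proof}

\end{document}
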